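# Necessary and sufficient graphical conditions for dominance and admissibility of adjustment sets in causal graphical models with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the choice among valid adjustment sets in causal graphs with hidden variables. Earlier work characterizes the graphs in which one set is optimal under all distributions, first for the adjustment information and recently for the nonparametric asymptotic variance. It leaves open when one given set is better than another, and which sets remain candidates when no optimal set exists. Both questions are answered here for acyclic directed mixed graphs. First, one valid set is at least as efficient as another under every distribution if and only if two explicit m-separations hold. This applies to least-squares and nonparametric estimation with any number of treatments, and to the adjustment information with one treatment. Second, a graphically defined family of *saturated* sets is a minimal complete class for all three criteria and any number of treatments. Every valid set is dominated by a saturated set, and every saturated set is the unique best choice, up to redundant variables, under some faithful distribution. An optimal set exists exactly when this family has one member. The family is constant on any Markov equivalence class that admits adjustment.

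## 1 Introduction

A causal graph that admits covariate adjustment usually admits many adjustment sets. The adjustment criterion (Shpitser et al., 2010; Perković et al., 2018; van der Zander et al., 2019) describes all of them. They identify the same effect, but their estimators differ in precision. In **previous work**, Henckel et al. (2022) gave a sufficient graphical condition for one set to have no larger least-squares variance than another, and showed that a best set exists when all variables are observed. Rotnitzky and Smucler (2020) carried both results over to nonparametric estimators.

With hidden variables a best set need not exist. Smucler et al. (2022) gave sufficient conditions for its existence. Runge (2021, Thm. 3) gave necessary and sufficient conditions for a single treatment, measuring quality by an *adjustment information*. The strongest result known to me is that of Kim et al. (2026). They extend Runge's theorem to joint treatments and to the nonparametric variance, describe all optimal sets, and prove that deciding existence is coNP-complete.

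These theorems determine whether the efficiency ordering of valid sets has a best element. The **main theoretical contribution** of this paper is to determine the ordering itself and all of its undominated elements.

- Theorem 1 is a necessary and sufficient graphical criterion for comparing *any two* valid sets, and it can be checked in linear time. To my knowledge only sufficient graphical criteria were known, even without hidden variables.
- Theorem 2 identifies a smallest family that contains a best set for every distribution, *whether or not an optimal set exists*. The theorems of Runge and Kim et al. concern the case in which this family has one member. In other graphs it can have exponentially many members, and a member can beat the sets of Runge and of Smucler et al. by an unbounded factor.
- Corollary 1 extends both results to graphs known only up to Markov equivalence, a direction proposed by Runge.

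Several **ingredients** come from earlier work. Sufficiency rests on the two elementary comparisons of Henckel et al. and Rotnitzky and Smucler, which Kim et al. also apply in sequence. The reduction of the graph follows the forbidden projection of Witte et al. (2020). The use of moral graphs follows van der Zander et al. (2019) and Smucler et al. (2022). Saturated sets generalize Runge's collider-path construction. For Runge's own set, Kim et al. (Thm. 2 and its proof) already identified the equivalent sets and showed that no other set dominates it. The main new steps are the intermediate set and the counterexample distributions in Theorem 1, and the saturation condition in Theorem 2.

### 1.1 Preliminaries and problem setting

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) with nodes $V$ and edges $\mathcal E$. Parents, spouses, ancestors and descendants are written $pa$, $sp$, $an$ and $des$. Each node is its own ancestor and descendant. Juxtaposition denotes union. The statement $A\perp B\mid C$ means that $C$ m-separates $A\setminus C$ from $B\setminus C$. It is true if either of these sets is empty.

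Let $X$ be a nonempty set of treatments and $Y\notin X$ a single outcome. A *proper causal path* is a directed path from $X$ to $Y$ that meets $X$ only in its first node. Let $M$ be the set of interior nodes of such paths, and put
$$\mathrm{forb}=X\cup des(YM),\qquad Q=V\setminus \mathrm{forb}.$$
Fix a possibly empty set $S\subseteq Q$ of variables that must be conditioned on. We count $S$ as part of every adjustment set.

A set $Z$ is **valid** if $S\subseteq Z\subseteq Q$ and $Z$ m-separates $X$ from $Y$ in the *proper back-door graph*, which omits the first edge of each proper causal path. Apart from the requirement $S\subseteq Z$, this is the adjustment criterion. It holds if and only if $p(y\mid do(x))=\int p(y\mid x,z)p(z)\,dz$ in all compatible causal models with positive density (Shpitser et al., 2010; Perković et al., 2018).

**Assumptions 1 (General setting).** There is at least one proper causal path and at least one valid set.

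These assumptions are in force throughout.

## 2 Admissible adjustment sets

### 2.1 Information-theoretic and variance criteria

**Definition 1 (Risks).** For a valid set $Z$ define
$$
\begin{aligned}
R_{\rm inf}(Z)&=I(X;Z\mid S)-I(Z;Y\mid XS),\\
R_{\rm ls}(Z)&=\operatorname{Var}(Y\mid XZ)\,\operatorname{Cov}(X\mid Z)^{-1},\\
R_{\rm np}(Z)&=E\Big[\sum_x \lambda_x^2\,\frac{v_Z(x)}{p_Z(x)}\Big]+\operatorname{Var}\Big(\sum_x\lambda_x m_Z(x)\Big).
\end{aligned}
$$

The first risk is the negative of Runge's adjustment information.

The second is defined for nonsingular Gaussian distributions. It is the asymptotic covariance matrix of the least-squares coefficients of $X$. Matrices are compared in the positive semidefinite order.

For the third, each treatment has a fixed finite alphabet with at least two values, and $\lambda\ne0$ is a fixed weight vector. Here $p_Z(x)=\Pr(X=x\mid Z)>0$, while $m_Z(x)$ and $v_Z(x)$ are the mean and variance of $Y$ given $X=x$ and $Z$. This risk is the asymptotic variance of efficient nonparametric estimators of $\sum_x\lambda_xE[Y\mid do(x)]$ that adjust for $Z$ (Rotnitzky and Smucler, 2020). It covers the average treatment effect.

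A **law** for a given risk is a distribution in which every m-separation of $\mathcal G$ is a conditional independence and the terms of that risk are finite for all valid sets.

The *canonical DAG* $\mathcal G^c$ replaces each bidirected edge by a hidden common parent. A law is **regular** if it comes from a faithful model on $\mathcal G^c$ with a non-zero causal effect, and this model is either linear Gaussian or strictly positive on finite state spaces with binary $Y$. All counterexamples in Theorems 1 and 2 are regular, so the results are the same whether or not faithfulness is assumed.

**Definition 2 (Dominance and admissibility).** Fix one of the risks $R$.

- $Z$ *dominates* $Z'$ if $R(Z)\le R(Z')$ for every law.
- $Z$ is *optimal* if it dominates every valid set.
- $Z$ is *admissible* if it dominates every valid set that dominates it.
- A family of valid sets is *complete* if, for every law and every valid $Z$, some member $F$ has $R(F)\le R(Z)$. The member may depend on the law.

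### 2.2 Graphical comparison of two sets

For valid sets write $Z\rightsquigarrow Z'$ if
$$Y\perp Z'\mid XZ\qquad\text{and}\qquad X\perp Z\mid Z'.$$
The following is known (Henckel et al., 2022; Rotnitzky and Smucler, 2020; Runge, 2021).

**Lemma 1 (Sufficient comparison).** If $Z\rightsquigarrow Z'$, then $Z$ dominates $Z'$ for all three risks.

**Example A.** The converse fails (compare Runge's Example D). Take $X\to Y$ and $X\leftrightarrow Z_1\leftrightarrow Z_2\leftrightarrow Y$. Both separations fail for $Z=\{Z_2\}$ and $Z'=\{Z_1\}$. Nevertheless $Z$ dominates $Z'$, because $Z\rightsquigarrow\emptyset\rightsquigarrow Z'$.

The criterion becomes complete once its conditioning sets are restricted to suitable ancestors.

**Theorem 1 (Necessary and sufficient graphical conditions for dominance).** For valid sets $Z$ and $Z'$ the following are equivalent.

- **(A)** $Y\perp Z'\mid X\cup\big(Z\cap an(XYZ')\big)$ and $X\perp Z\mid Z'\cap an(XYZ)$.
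- **(B)** $Z\rightsquigarrow Z^*\rightsquigarrow Z'$ for some valid set $Z^*$.
- **(C)** $Z$ dominates $Z'$ for $R_{\rm ls}$.
- **(D)** $Z$ dominates $Z'$ for $R_{\rm np}$.

They imply the next statement, and are equivalent to it when $|X|=1$.

- **(E)** $Z$ dominates $Z'$ for $R_{\rm inf}$.

If (A) fails, then (C), (D) and, for $|X|=1$, (E) each fail at a regular law.

In particular, the nonparametric ordering depends neither on $\lambda$ nor on the treatment alphabets. Condition (A) requires two ancestor computations and two separation tests, so it can be checked in time $O(|V|+|\mathcal E|)$ (van der Zander et al., 2019).

**Example B.** For two treatments (E) is strictly weaker than (A). Take $X_1\to Y\leftarrow X_2$, $Z_1\to Z_2\to X_2$ and $X_1\leftrightarrow Z_2$. Then $R_{\rm inf}(Z)=I(X;Z)$, and
$$I(X;Z_1)=I(X_2;Z_1\mid X_1)\le I(X_2;Z_2\mid X_1)\le I(X;Z_2).$$
So $\{Z_1\}$ dominates $\{Z_2\}$ in information. It does not do so in variance, because $X\not\perp Z_1\mid Z_2$.

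### 2.3 Definition of saturated sets

**Definition 3 (Collider sets).** A possibly empty set $C\subseteq Q$ is a *collider set* if each of its nodes is the end of a path $w\leftrightarrow c_1\leftrightarrow\cdots\leftrightarrow c_k$ with $w\in YM$ and all $c_i\in C$. With $P=pa(YM)\cap Q$, put
$$O(C)=S\cup P\cup C\cup pa(C),\qquad N(C)=\big(sp(YMC)\cap Q\big)\setminus C .$$

**Definition 4 (Saturated sets).** The set $O=O(C)$ is *saturated* if

- **(I)** $O$ is valid, and
- **(II)** $n\not\perp X\mid O$ for every $n\in N(C)$. In particular, no such $n$ lies in $O$.

Its *class* is $[O]=\{Z:\ O\subseteq Z\subseteq Q,\ X\perp Z\mid O\}$.

Condition (II) says that every node that could extend a collider path also carries information about the treatment.

To place Runge's construction in this framework, let
$$L=an(XYS)\cap Q,\qquad L^+=\{v\in Q: v\perp X\mid L\}.$$
His O-set, together with $S$, is $O_R=O(C_R)$, where $C_R$ is the largest collider set inside $L^+$.

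**Proposition 1 (Runge's set).** The set $O_R$ is saturated.

### 2.4 Graphical admissibility

**Example C.** Take $X\to Y$ and, for $i=1,\dots,k$, the paths $X\leftarrow A_i\to B_i\leftrightarrow Y$. For $k=1$ this is the standard graph without an optimal set (Runge's Example E). Every subset of $\{B_1,\dots,B_k\}$ is a collider set. Each resulting set
$$O_I=\{A_i,B_i:i\in I\},\qquad I\subseteq\{1,\dots,k\},$$
is valid, and for $j\notin I$ the path $X\leftarrow A_j\to B_j$ is open given $O_I$. Hence there are $2^k$ saturated sets. Runge's construction yields the largest one, and that of Smucler et al. yields the empty one.

The main theorem shows that none of these $2^k$ sets can be discarded and that no other set is needed.

**Theorem 2 (Necessary and sufficient graphical conditions for admissibility).** The following hold for any number of treatments and for each of the three risks.

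1. Every valid set is dominated by a saturated set. Algorithm C.1 finds one in time $O(|V|(|V|+|\mathcal E|))$, and its output does not depend on the risk.
2. Let $O$ be saturated. The members of $[O]$ are valid and have the same risk as $O$ at every law. There is a single regular law at which all valid sets outside $[O]$ have strictly larger risk than $O$ (strictly larger trace, for $R_{\rm ls}$).
3. The classes $[O]$ are pairwise disjoint. A valid set is admissible if and only if it lies in one of them. A family of valid sets is complete if and only if it meets each of them.

Thus an optimal set exists if and only if there is exactly one saturated set. By Proposition 1 the optimal sets then form $[O_R]$, as found by Runge and Kim et al. for their criteria. Theorem 2 shows that the same sets are optimal for the least-squares covariance matrix of joint treatments.

**Corollary 1 (Markov equivalence).** Suppose two ADMGs on $V$ satisfy Assumptions 1, have the same m-separations, and share a valid set. Then they have the same valid sets, the same dominance relations and the same saturated sets.

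If a partial ancestral graph without selection variables admits an adjustment set (Perković et al., 2018), then all graphs it represents share that set. Theorems 1 and 2 can therefore be applied to any one maximal ancestral graph in the class, read as an ADMG.

## 3 Numerical illustration

The values in this section come from a closed formula. No simulation is involved. In Example C with $k=2$, let
$$X=A_1+A_2+\eta_X,\qquad B_i=A_i+U_i+\eta_i,\qquad Y=X+U_1+U_2+\eta_Y .$$
The variables $A_i$, $U_i$ and $\eta$ are independent Gaussians with variances $\alpha_i$, $\beta_i$ and $1$, and the $U_i$ are hidden. Then
$$R_{\rm ls}(O_I)=\frac{1+\sum_{i\in I}\beta_i/(1+\beta_i)+\sum_{i\notin I}\beta_i}{1+\sum_{i\notin I}\alpha_i}.$$

| $(\alpha_1,\beta_1)$ | $(\alpha_2,\beta_2)$ | $O_\emptyset$ | $O_{\{1\}}$ | $O_{\{2\}}$ | $O_{\{1,2\}}=O_R$ |
|---|---|---|---|---|---|
| (9, 1) | (9, 1) | **0.16** | 0.25 | 0.25 | 2.00 |
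| (1, 9) | (9, 1) | 1.00 | **0.29** | 5.25 | 2.40 |
| (9, 1) | (1, 9) | 1.00 | 5.25 | **0.29** | 2.40 |
| (1, 9) | (1, 9) | 6.33 | 5.45 | 5.45 | **2.80** |

Each saturated set is best in one row. If 9 is replaced by $t$ in the second row, the risk of $O_{\{1\}}$ is below $3/(1+t)$, while both $O_\emptyset$ and $O_R$ have risk at least 1.

## 4 Discussion and Conclusions

The **theoretical contributions** describe what a graph implies about the ranking of its adjustment sets. Theorem 1 gives every variance comparison that holds for all distributions. Theorem 2 gives the sets that survive these comparisons, and shows that choosing among them requires knowledge of the distribution. The **practical consequence** is that a data-driven search can be confined to saturated sets without losing asymptotic efficiency.

There are several **limitations**. The pairwise information ordering for joint treatments is not characterized here (Example B), although its admissible sets are. The finite counterexamples in Theorem 1 allow binary treatments and outcome, but may need covariates with more than two values. Unless P = NP, the saturated sets cannot be listed in time polynomial in the input and output, since this would decide the coNP-complete problem of Kim et al. Finally, the results concern asymptotic precision and adjustment estimators only.

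## Appendix A. Problem setting and preliminaries

### A.1 Graph terminology

In a DAG, the *family* of $v$ is $fam(v)=\{v\}\cup pa(v)$. The *moral graph* of an ancestral set joins two nodes if both lie in the family of some node of that set. We use three standard results.

- **Moralization** (Lauritzen et al., 1990). $A\perp B\mid C$ holds if and only if every path from $A$ to $B$ in the moral graph of $an(ABC)$ meets $C$. Endpoints count as nodes of the path. Separation in the moral graph of a larger ancestral set is therefore sufficient.
- **Separation rules** (Verma and Pearl, 1990; Richardson, 2003). Latent projection preserves separations among the retained nodes. M-separation satisfies decomposition, weak union, contraction and composition.
- **Generic faithfulness** (Meek, 1995; Spirtes et al., 2000). On a DAG, the unfaithful parameters have Lebesgue measure zero. This holds for linear Gaussian models and for finite state spaces with at least two values per node.

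### A.2 The reduced graph

No treatment lies in $des(YM)$. Otherwise the proper back-door graph would contain a collider-free path from $X$ to $Y$ inside $\mathrm{forb}$, and no set would be valid. Hence $XQ$ is ancestral, and $des(YM)\cap an(Y)=YM$.

Let $\mathcal H$ be the latent projection of the proper back-door graph onto $XQY$. It consists of

- the edges of $\mathcal G$ within $XQ$,
- an edge $a\to Y$ for each $a\in P$, and
- an edge $a\leftrightarrow Y$ for each $a\in sp(YM)\cap Q$.

No treatment is a spouse of $YM$, again because a valid set exists. Note that $Y$ has no children in $\mathcal H$.

The projection of $\mathcal G$ itself differs from $\mathcal H$ only by edges from $X$ to $Y$. Let $A,B\subseteq Q$. A path from $Y$ to $A$ that uses such an edge is blocked by $X$. A path from $X$ to $A$ that uses one has $Y$ as a closed collider given $B$. Therefore the statements $Y\perp A\mid XB$ and $X\perp A\mid B$ have the same truth value in $\mathcal G$ and $\mathcal H$. The set $an(XYA)\cap Q$ is also the same in both graphs.

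From now on we work in $\mathcal H$ and its canonical DAG $\mathcal H^c$. For $A\subseteq Q$, let $\mathcal M(A)$ be the moral graph of $an(XYA)$ in $\mathcal H^c$. A set $Z$ with $S\subseteq Z\subseteq Q$ is valid if and only if it separates $X$ from $Y$ in $\mathcal M(Z)$. Composition and weak union give, for $A\subseteq Q$,
$$Z\text{ valid and }X\perp A\mid Z\quad\Longrightarrow\quad X\perp_{\mathcal H}YA\mid Z\ \text{ and }\ ZA\text{ valid}.\tag{S1}$$

## Appendix B. Further theoretical results and proofs

### B.1 Proof of Lemma 1

The proof is included because its identities are needed later. Let $A\subseteq B$ be valid. By the chain rule,
$$R_{\rm inf}(B)-R_{\rm inf}(A)=I(X;B\mid A)-I(B;Y\mid XA).\tag{S2}$$

*If $Y\perp B\mid XA$, then $R(A)\le R(B)$.* For $R_{\rm inf}$ use (S2). For $R_{\rm ls}$ the scalar factors agree and $\operatorname{Cov}(X\mid B)\le\operatorname{Cov}(X\mid A)$. For $R_{\rm np}$ we have $m_B=m_A$, $v_B=v_A$ and $p_A=E[p_B\mid A]$. Jensen's inequality gives
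$$R_{\rm np}(B)-R_{\rm np}(A)=\sum_x\lambda_x^2\,E\Big[v_A(x)\Big(\frac1{p_B(x)}-\frac1{p_A(x)}\Big)\Big]\ge0.\tag{S3}$$

*If $X\perp B\mid A$, then $R(B)\le R(A)$.* For $R_{\rm inf}$ use (S2). For $R_{\rm ls}$ the matrix factors agree and the scalar factor does not increase. For $R_{\rm np}$ put $\Delta_x=m_B(x)-m_A(x)$. Then $p_B=p_A$, $E[\Delta_x\mid A]=0$ and $v_A(x)=E[v_B(x)+\Delta_x^2\mid A]$. By Cauchy–Schwarz,
$$R_{\rm np}(A)-R_{\rm np}(B)=E\Big[\sum_x\frac{\lambda_x^2\Delta_x^2}{p_A(x)}-\Big(\sum_x\lambda_x\Delta_x\Big)^2\Big]\ge0 .$$

If $Z\rightsquigarrow Z'$, then $ZZ'$ is valid by (S1), and so $R(Z)\le R(ZZ')\le R(Z')$. $\square$

### B.2 Further lemmas

Fix a treatment value $x^*$ with $\lambda_{x^*}\ne0$. Fix also a strictly positive product distribution $\pi$ for $X$ that is not proportional to $\lambda$. In a finite model in which $X\sim\pi$ is independent of all other nodes,
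$$R_{\rm inf}(Z)=H(Y\mid Z)+\text{const},\qquad R_{\rm np}(Z)=c\,E\operatorname{Var}(Y\mid Z)+\text{const},\tag{S4}$$
where $c=\sum_x\lambda_x^2/\pi(x)-(\sum_x\lambda_x)^2>0$.

Call a model on a DAG **tame** in either of two cases.

- It is linear Gaussian with positive error variances.
- It is finite-valued with binary $Y$, the conditional probability tables of the treatments are strictly positive, and the support of no table depends on the values of treatments among the parents.

State spaces are padded to at least two values. A *strict comparison* is a strict inequality between the risks of two valid sets. For $R_{\rm ls}$ it is taken after applying a fixed linear functional to the matrices.

**Lemma B.1 (Perturbation and lifting).** Suppose finitely many strict comparisons hold in a tame model.

(a) They hold on a nonempty open set of parameters of the same DAG. In the finite case these parameters can be taken strictly positive.

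(b) If the DAG is a subgraph of $\mathcal H^c$, they hold at a regular law for $\mathcal G$.

*Proof.* (a) Gaussian risks are continuous in the parameters. In the finite case, mix every table with the uniform table, giving the latter weight $\varepsilon$. By tameness, changing the treatment values changes each factor of the joint probability by at most a constant ratio, uniformly in $\varepsilon\in[0,1]$. So all $p_Z(x)$ are bounded away from zero uniformly in $\varepsilon$.

As $\varepsilon\to0$, values of $Z$ whose probability tends to zero therefore make a vanishing contribution to $R_{\rm np}$. The other contributions converge, as do all entropies. The comparisons thus hold at a strictly positive parameter, where the risks are continuous.

(b) For each mediator choose one child in $YM$. This gives a tree directed towards $Y$. Each parent of $Y$ in $\mathcal H^c$ corresponds to a parent in $\mathcal G^c$ of some node of $YM$. Attach it to that node.

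In the Gaussian case, attached parents keep their coefficients, tree edges get coefficient 1, and the error variance of $Y$ is divided among $YM$. In the finite case, each mediator records the values of its attached parents and its tree parents, and $Y$ applies its original table to the values received. All remaining new nodes are independent noise.

The result is a tame model on $\mathcal G^c$ with the same distribution of $XQY$. Apply (a), and avoid the null set of unfaithful parameters. The parameters with zero causal effect also form a null set, since they satisfy polynomial equations that fail when a value is copied along a proper causal path. $\square$

Let $(T,T')$ be either $(X,\{Y\})$ or $(\{Y\},X)$. For valid sets $A$ and $B$, say that **$A$ screens $T$ from $B$** if every path from $T$ to $B$ in $\mathcal M(B)$ meets $A$.

**Lemma B.2 (Unscreened paths).** If $A$ does not screen $T$ from $B$, then there are

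- distinct nodes $u_0,\dots,u_k\notin A$, with $k\ge1$, $u_0\in T$, $u_k\in B$, and the others outside $XYB$;
- nodes $v_1,\dots,v_k$ with $u_{i-1},u_i\in fam(v_i)$;
- for each $i$ a directed path from $v_i$, possibly of length zero, whose last node is in $TB$ and whose other nodes are outside $XYB$. We call it *route $i$*.

*Proof.* Let $u_0,\dots,u_k$ be a shortest path from $T$ to $B$ in $\mathcal M(B)$ that avoids $A$. Its interior avoids $TB$ by minimality, and avoids $T'$ because $B$ is valid. Its $i$th edge lies in the family of some $v_i\in an(XYB)$.

Follow a directed path from $v_i$ to its first node in $XYB$. If that node were in $T'$, then $u_0,\dots,u_{i-1}$ followed by this path would connect $T$ to $T'$ in $\mathcal M(B)$ while avoiding $B$. This contradicts validity. $\square$

The next two lemmas turn such a path into models in which $B$ predicts $T$ better than $A$ does. The routes may meet each other and the path in any way.

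**Lemma B.3 (Gaussian counterexample).** Suppose $A$ does not screen $T$ from $B$. Then there is a tame Gaussian model on $\mathcal H^c$ in which $T'$ is independent of all other nodes and $\operatorname{Var}(\tau\mid B)<\operatorname{Var}(\tau\mid A)$ for some linear combination $\tau$ of $T$.

*Proof.* Let $D$ consist of $TB$, the $u_i$ and all nodes on routes. Then $D\cap T'=\emptyset$. Every $w\in D\setminus TB$ has a child in $D$, because it is a non-final node of a route or a parent of some $v_i$. Choose such a child $\kappa(w)$.

Identify nodes with their variables. For $0<\varepsilon<1$ and $v\in D$ define the linear form
$$\ell_v=\sum_{i:\,v_i=v}(u_{i-1}-u_i)+\varepsilon\Big(v-\sum_{w:\,\kappa(w)=v}w\Big).$$
It involves only $v$ and its parents in $D$. The coefficient of $v$ is an integer plus $\varepsilon$, so it is non-zero. Requiring the $\ell_v$ to be independent standard Gaussians therefore defines a linear structural model on $D$. Let all other nodes be independent standard Gaussians.

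The forms sum to
$$\sum_{v\in D}\ell_v=u_0-u_k+\varepsilon\sum_{w\in TB}w .$$
Put $\tau=u_0+\varepsilon\sum_{t\in T}t$. Then $\tau$ differs from $\sum_v\ell_v$ by a linear function of $B$, so $\operatorname{Var}(\tau\mid B)\le|D|$.

Now let $g$ be any linear form in $A\cap D$. The $\ell_v$ are a basis of the linear forms in $D$, so $\tau-g=\sum_vc_v\ell_v$ for some vector $c$, and $\operatorname{Var}(\tau-g)=\|c\|^2$. Evaluate this identity at the point where all $u_i$ equal 1 and all other coordinates equal 0. There $\tau=1+\varepsilon$, $g=0$ and $|\ell_v|\le\varepsilon|D|$. Hence $1\le\|c\|\,\varepsilon|D|^{3/2}$.

Since $A\setminus D$ is independent of $D$, we get $\operatorname{Var}(\tau\mid A)\ge\varepsilon^{-2}|D|^{-3}$. This exceeds $|D|$ when $\varepsilon<|D|^{-2}$. $\square$

**Lemma B.4 (Finite counterexample).** Suppose $A$ does not screen $T$ from $B$. Then there is a tame finite model on $\mathcal H^c$ with the following property.

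(a) If $T=\{Y\}$, then $R_{\rm np}(B)<R_{\rm np}(A)$ and $R_{\rm inf}(B)<R_{\rm inf}(A)$.

(b) If $T=X$, then $R_{\rm np}(B)>R_{\rm np}(A)$. If also $|X|=1$, then $R_{\rm inf}(B)>R_{\rm inf}(A)$.

*Proof.* Make $T'$ independent of all other nodes. In (a) take $X\sim\pi$, and in (b) let $Y$ be a fair bit.

Each $t\in T$ is generated from a bit $b_t$. In (a), $Y=b_Y$. In (b), treatment $t$ equals $x^*_t$ if $b_t=1$ and is uniform on its other values if $b_t=0$. The value of any other node is the list of quantities it *records* below, and is constant if that list is empty. Let $\gamma>0$.

1. For $1\le i\le k$, node $u_i$ draws and records an independent fair bit $s_i$.
2. If $v_1=u_0$, put $s_0=s_1$. Otherwise $u_0$ is a parent of $v_1$, and $v_1$ draws a bit $s_0$ that equals $b_{u_0}$ with probability $2/3$. This bit is not recorded.
3. Node $v_i$ computes the integer $d_i=s_{i-1}-s_i$. It is passed along route $i$ and recorded by every node of that route outside $T$.
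4. For $t\in T$, let $w_t$ be the sum of the $d_i$ whose routes end at $t$. Node $t$ sets $b_t=1$ with odds $\gamma4^{-w_t}$. If $v_1=u_0$, the odds for $u_0$ are multiplied by $4^{s_0}/2$.

Every node uses only its parents and its own randomness. Only the table of $v_1$ can depend on a treatment, and its support does not, because both values of $s_0$ are then always possible. So the model is tame.

*The distribution of $T$ given $s=(s_0,\dots,s_k)$.* Given $s$, the bits $b_t$ are independent, with odds
$$o_{u_0}=\tfrac12\gamma\,4^{s_0-w_{u_0}},\qquad o_t=\gamma\,4^{-w_t}\quad(t\ne u_0).$$
If $v_1=u_0$, this is the definition. Otherwise route 1 cannot end at $u_0$, by acyclicity. We may then draw $s_1,\dots,s_k$, then $b_{u_0}$, then $s_0$, and then the other $b_t$. Conditioning on $s_0$ multiplies the odds of $b_{u_0}$ by the likelihood ratio $4^{s_0}/2$, as claimed.

It follows that $\prod_to_t=\frac12\gamma^{|T|}4^{\rho}$, where
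$$\rho=s_0-\sum_{t\in T}w_t=s_k+\sum_{i:\ \text{route } i\text{ ends in }B}d_i .$$

Both $A$ and $B$ are functions of $s$, and the last expression shows that $B$ determines $\rho$. The set $A$ contains no $u_i$, so it is a function of $(d_1,\dots,d_k)$. The all-zero and all-one values of $s$ both have positive probability and both make every $d_i$ zero. They give $\rho=0$ and $\rho=1$, respectively. Thus $A$ does not determine $\rho$.

*The case $|T|=1$.* Here $\Pr(b_{u_0}=1\mid s)=f(\rho)$ with $f$ strictly increasing. The conditional probability is $f(\rho)$ given $B$, and $E[f(\rho)\mid A]$ given $A$. By strict concavity, the conditional entropy and the expected conditional variance of $b_{u_0}$ are strictly smaller given $B$, for every $\gamma$. With (S4) this proves (a). It also proves the information claim in (b), because $H(X\mid\cdot)$ and $H(b_{u_0}\mid\cdot)$ differ by the same constant for $A$ and $B$.

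*The variance claim in (b).* Put $q=|X|$. Since $Y$ is an independent fair bit,
$$R_{\rm np}(Z)=\tfrac14\sum_x\lambda_x^2E[1/p_Z(x)].$$
As $\gamma\to0$,
$$\Pr(X=x^*\mid s)=\tfrac12\gamma^q4^\rho\,(1+O(\gamma)).$$
For $x\ne x^*$, the probability $\Pr(X=x\mid s)$ is at least a positive constant times $\gamma^{q-1}$. The distribution of $s$ converges to one with the same support, whose expectation we write $E_0$. Therefore
$$\gamma^qR_{\rm np}(B)\to\tfrac12\lambda_{x^*}^2E_0[4^{-\rho}],\qquad \gamma^qR_{\rm np}(A)\to\tfrac12\lambda_{x^*}^2E_0\Big[\frac1{E_0[4^\rho\mid A]}\Big].$$
Since $A$ does not determine $\rho$, Jensen's inequality makes the first limit strictly larger. Take $\gamma$ small. $\square$

### B.3 Proof of Theorem 1

**Step 1: (A) is equivalent to**
$$Z\text{ screens }Y\text{ from }Z',\quad\text{and}\quad Z'\text{ screens }X\text{ from }Z.\tag{S5}$$

The moral graph for the first separation in (A) is $\mathcal M(Z')$. The nodes of $Z$ in this graph are $Z\cap an(XYZ')$, so screening implies the separation. If screening fails, Lemma B.2 gives a path from $Y$ to $Z'$ that avoids $XZ$, and the separation fails.

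The moral graph for the second separation is a subgraph of $\mathcal M(Z)$, so again screening implies the separation. If screening fails, Lemma B.2 gives a path from $X$ to $Z$ that avoids $Z'$ and has all $v_i\in an(XZ)$. This path lies in the subgraph, and the separation fails.

**Step 2: (S5) implies (B).** Define two sets.

- $Z_X$ consists of the nodes that occur as the first node in $Z'$ on some path from $X$ in $\mathcal M(Z)$.
- $Z_Y$ consists of the nodes that occur as the first node in $Z$ on some path from $Y$ in $\mathcal M(Z')$.

Put $Z^*=SZ_XZ_Y$. All its nodes belong to both moral graphs.

In $\mathcal M(Z)$, every path from $X$ to $Z$ meets $Z'$, and hence meets $Z_X$. Thus $X\perp Z\mid Z^*$. Every path from $X$ to $Y$ meets $Z$, and hence also meets $Z_X$. Thus $Z^*$ is valid.

Suppose some path in $\mathcal M(Z)$ from $Y$ to $Z^*$ avoids $Z$. As $SZ_Y\subseteq Z$, it ends at a node $w\in Z_X\setminus Z$. There is a path from $X$ to $w$ with no earlier node in $Z'$. By screening, that path has no earlier node in $Z$ either. Together the two paths connect $X$ to $Y$ and avoid $Z$, contradicting validity. Hence $Y\perp Z^*\mid XZ$, and so $Z\rightsquigarrow Z^*$.

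Now exchange $(X,Z)$ with $(Y,Z')$. The same argument shows that in $\mathcal M(Z')$ every path from $Y$ to $Z'$ meets $Z^*$, and every path from $X$ to $Z^*$ meets $Z'$. Hence $Z^*\rightsquigarrow Z'$.

**Step 3: (B) implies (C), (D) and (E).** Apply Lemma 1 twice.

**Step 4: necessity.** Suppose $Z$ does not screen $Y$ from $Z'$. Apply Lemmas B.3 and B.4(a) with $(T,A,B)=(\{Y\},Z,Z')$. For each risk they give a tame model with $R(Z)>R(Z')$.

Suppose instead that $Z'$ does not screen $X$ from $Z$, and take $(T,A,B)=(X,Z',Z)$. Lemma B.4(b) gives $R_{\rm np}(Z)>R_{\rm np}(Z')$, and the same for $R_{\rm inf}$ if $|X|=1$. In the model of Lemma B.3, $Y$ is independent of all other nodes and $\operatorname{Cov}(X\mid Z)\not\ge\operatorname{Cov}(X\mid Z')$. Inversion reverses the semidefinite order, so $a^\top R_{\rm ls}(Z)a>a^\top R_{\rm ls}(Z')a$ for some vector $a$.

In each case Lemma B.1(b) transfers the strict comparison to a regular law. $\square$

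### B.4 Properties of collider sets

In $\mathcal H$, a set $C\subseteq Q$ is a collider set exactly when $CY$ is connected by bidirected edges. Put $\partial C=C\cup pa_{\mathcal H}(CY)$, so that $O(C)=S\cup\partial C$. Let $\Lambda(C)$ consist of $Y$ and all hidden parents in $\mathcal H^c$ of nodes in $CY$. It contains no node of $XQ$.

Parents of a common node are adjacent in a moral graph, and every node of $C$ has a hidden parent. This gives the following fact.

**(F)** If $C\subseteq an(XYA)$, then $\Lambda(C)$ is connected in $\mathcal M(A)$. Every node of $\partial C$ is adjacent to it. So is every spouse of $CY$ outside $CY$ that belongs to $\mathcal M(A)$.

For valid $Z$, let $C_Z$ be the largest collider set inside $an(XYZ)$, and put $K(Z)=O(C_Z)$. Apart from $S$, this is the Markov blanket of $Y$ in that ancestral set (Richardson, 2003).

**Lemma B.5 (Blanket step).** The set $K(Z)$ is valid, and $K(Z)\rightsquigarrow Z$.

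*Proof.* Put $C=C_Z$ and work in $\mathcal M(Z)$, which contains $K(Z)$. Since $Z$ is valid, no treatment is adjacent to $\Lambda(C)$. By (F), no treatment lies in $\partial C$ or is a spouse of $CY$. By maximality of $C$, all spouses of $CY$ in this graph then lie in $CY$.

As $Y$ has no children, the families that meet $\Lambda(C)$ are exactly those of the nodes in $CY$. So the set of neighbours of $\Lambda(C)$ is $\partial C$, which therefore separates $Y$ from $XZ$. Thus $K(Z)$ is valid and $Y\perp Z\mid XK(Z)$.

A path from $X$ to $K(Z)$ that avoids $Z$ would end in $\partial C$, since $S\subseteq Z$. It would continue through $\Lambda(C)$ to $Y$, contradicting validity. Hence $X\perp K(Z)\mid Z$. $\square$

**Lemma B.6 (Supersets of a saturated set).** Let $O=O(C)$ be saturated, and let $O\subseteq Z\subseteq Q$. Let $\mathcal H^-$ be $\mathcal H$ without the bidirected edges between $CY$ and $N(C)$.

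(a) If $Z\in[O]$, then $Z$ is valid, $C_Z=C$, and $Y\perp Z\mid XO$.

(b) If $Z\notin[O]$, then $X\not\perp Z\mid O$ in $\mathcal H^-$.

(c) In either case, $Y\perp Z\mid XO$ in $\mathcal H^-$.

*Proof.* (a) By (S1), $Z$ is valid and $O$ separates $X$ from $Y$ in $\mathcal M(Z)$. Suppose some $n\in N(C)$ lies in $an(XYZ)$. By (II) there is a path from $X$ to $n$ that avoids $O$ in the moral graph of $an(XOn)$, which is a subgraph of $\mathcal M(Z)$. By (F) it continues through $\Lambda(C)$ to $Y$, a contradiction. Hence $C_Z=C$ and $K(Z)=O$. Now apply Lemma B.5.

(b) Take a path in $\mathcal H$ from $X$ to $Z\setminus O$ that is open given $O$. Suppose it meets $CY$. Its first node in $CY$ is either $Y$ or a node of $C\subseteq O$, and in the second case that node is a collider on the path. Stopping at $Y$, or continuing to $Y$ along bidirected edges within $CY$, gives an open path from $X$ to $Y$. This contradicts (I).

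So the path avoids $CY$ and survives in $\mathcal H^-$. It stays open, because ancestral relations are unchanged.

(c) By (I) and (F), no treatment is a spouse of $CY$. In $\mathcal H^-$ the set $CY$ therefore has no spouses outside itself. As in Lemma B.5, $\partial C\subseteq O$ separates $Y$ from $XZ$ in the moral graph of $an(XYZ)$. $\square$

### B.5 Proof of Proposition 1

For any valid $Z$, the graph $\mathcal M(L)=\mathcal M(S)$ is a subgraph of $\mathcal M(Z)$. So $Z\cap L$ separates $X$ from $Y$ in it, and $L$ is valid. By composition and (S1), $L^+$ is valid.

Next, $an(XYL^+)\cap Q=L^+$. To see this, let $u\in Q\setminus L^+$. Since $u\notin L$, no descendant of $u$ lies in $an(XYS)$. An open path from $X$ to $u$ given $L$ therefore yields an open path to every descendant of $u$. So no descendant of $u$ lies in $XYL^+$.

It follows that $O_R=K(L^+)\subseteq L^+$, and Lemma B.5 gives (I).

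For (II), let $n\in N(C_R)$. By maximality of $C_R$ we have $n\notin L^+$. Suppose $n\perp X\mid O_R$. By (S1), $O_R$ separates $X$ from $n$ in $\mathcal M(O_Rn)$. This graph contains $L$, so $X\perp n\mid LO_R$. Also $X\perp O_R\mid L$, because $O_R\subseteq L^+$. Contraction gives $X\perp n\mid L$, a contradiction. $\square$

### B.6 Proof of Theorem 2

**Part 1.** Given a valid $Z$, put $C=C_Z$ and $O=K(Z)$. By Lemmas B.5 and 1, $O$ is valid and dominates $Z$. If (II) holds, then $O$ is saturated.

Otherwise some $n\in N(C)$ satisfies $n\perp X\mid O$. Then $O\cup\{n\}$ is valid by (S1) and dominates $O$ by Lemma 1. Repeat with this set in place of $Z$. The new collider set contains $C\cup\{n\}$, so there are at most $|V|$ rounds. Each round takes linear time, because one reachability search finds all nodes connected to $X$ given $O$.

**Part 2.** Let $O=O(C)$ be saturated. For $Z\in[O]$, Lemma B.6(a) gives validity, $O\rightsquigarrow Z$ and $Z\rightsquigarrow O$. So the risks agree at every law. We construct the required law in two stages on the canonical DAG of $\mathcal H^-$.

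*Stage 1: valid sets that do not contain $O$.* Such a set $Z$ misses a node of $\partial C$. Choose a spanning tree of bidirected edges on $CY$. Attach each $a\in\partial C\setminus C$ as a leaf, using one edge from $a$ to a child in $CY$.

Associate a variable $\xi_e$ with each edge $e$ of this tree. For a bidirected edge it is the hidden parent, and for a directed edge it is the leaf $a$ itself. Let all nodes not involved in this construction be independent of everything else, with $X\sim\pi$ in the finite case.

In the finite case, let the $\xi_e$ be independent fair bits. Let each node of $CY$ be the sum modulo 2 of the variables on its incident edges. The values of the tree nodes are then uniform on the vectors of even parity. Thus $Y$ is a function of $\partial C$, but is a fair bit independent of any proper subset of $\partial C$. By (S4), $R(O)<R(Z)$ for $R_{\rm inf}$ and $R_{\rm np}$.

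In the Gaussian case, let the $\xi_e$ be independent standard Gaussians. Each enters one endpoint of its edge with sign $+$ and the other with sign $-$, with $+$ at every attached leaf. Give each node of $CY$ an error of variance $\varepsilon$. The sum of all tree nodes is the sum of these errors, so $\operatorname{Var}(Y\mid XO)\le\varepsilon|CY|$.

The covariance matrix of the tree nodes is at least the Laplacian of the tree, and deleting any one node from that Laplacian leaves a positive definite matrix. So $\operatorname{Var}(Y\mid XZ)$ has a positive lower bound that does not depend on $\varepsilon$. For small $\varepsilon$ we obtain $\operatorname{tr}R_{\rm ls}(O)<\operatorname{tr}R_{\rm ls}(Z)$.

By Lemma B.1(a), these comparisons hold for all valid $Z\not\supseteq O$ on a nonempty open set $\Omega$ of parameters for the canonical DAG of $\mathcal H^-$. In the finite case these parameters are strictly positive.

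*Stage 2: valid sets $Z\supseteq O$ outside $[O]$.* By Lemma B.6(c), $Y$ is independent of $Z$ given $XO$ throughout $\Omega$. By Lemma B.6(b) and generic faithfulness, $X$ and $Z$ are dependent given $O$ at almost every point of $\Omega$.

At such a point, (S2) gives $R_{\rm inf}(Z)>R_{\rm inf}(O)$. In the Gaussian case, $\operatorname{Cov}(X\mid Z)\le\operatorname{Cov}(X\mid O)$ and the two matrices differ. Hence $\operatorname{tr}R_{\rm ls}(Z)>\operatorname{tr}R_{\rm ls}(O)$.

For $R_{\rm np}$, the identity $p_Z(x)=p_O(x)$ is a system of polynomial equations in the parameters. At a faithful parameter it fails for some $x$. Relabelling the values of each treatment gives a parameter at which it fails for $x^*$. It therefore fails for $x^*$ almost everywhere. As $v_O(x^*)>0$ on $\Omega$, inequality (S3) is then strict.

There are finitely many valid sets, so one point of $\Omega$ satisfies all comparisons of both stages. Lemma B.1(b) gives the required regular law.

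**Part 3.** By Part 2, any valid set that dominates a saturated set $O$ lies in $[O]$.

If $[O]$ and $[O']$ intersect, then $O$ and $O'$ have equal risks at all laws. Each then lies in the class of the other, so $O=O'$.

A set that dominates a member of $[O]$ lies in $[O]$ and has the same risk. So all members of $[O]$ are admissible. Conversely, an admissible $Z$ is dominated by some saturated $O$ by Part 1. It then dominates $O$, and so lies in $[O]$.

A family that meets every class is complete by Parts 1 and 2. A family that misses $[O]$ has no member with risk at most $R(O)$ at the law of Part 2, so it is not complete. $\square$

### B.7 Proof of Corollary 1

The argument uses the idea of confounding equivalence (Pearl and Paz, 2014). Let the graphs be $\mathcal G_1$ and $\mathcal G_2$. Call valid sets $A\subseteq B$ of $\mathcal G_1$ *linked* if $X\perp B\mid A$ or $Y\perp B\mid XA$. Linked sets give the same value of $\int p(y\mid x,z)p(z)\,dz$ for every positive density that satisfies the separations of $\mathcal G_1$.

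We show that any two valid sets of $\mathcal G_1$ are joined by a chain of links. If $Z\subseteq L$ is valid, then $an(XYZ)=an(XYS)$. So $K(Z)$ is the same for all such $Z$. By Lemma B.5, both $Z$ and $K(Z)$ are linked to their union.

If $Z\not\subseteq L$, let $z$ be the last node of $Z\setminus L$ in a topological order. It has no child in $an(XYZ)$. Hence $\mathcal M(Z\setminus z)$ is a subgraph of $\mathcal M(Z)$ that does not contain $z$, and $Z\setminus z$ is valid.

Suppose $Z\setminus z$ and $Z$ are not linked. Then $\mathcal M(Z)$ has paths from $X$ to $z$ and from $Y$ to $z$ that avoid $Z\setminus z$. The neighbours of $z$ are its parents, and these are pairwise adjacent. The two paths can therefore be joined without using $z$, contradicting the validity of $Z$. So the sets are linked, and repeated deletion leads to a valid subset of $L$.

Now let $Z_0$ be valid in both graphs and let $Z$ be valid in $\mathcal G_1$. Every positive model for $\mathcal G_2$ satisfies the separations of $\mathcal G_1$. In such a model, adjusting for $Z$ gives the same result as adjusting for $Z_0$, namely $p(y\mid do(x))$. By completeness of the adjustment criterion, $Z$ is valid in $\mathcal G_2$. By symmetry the valid sets coincide.

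The two graphs also have the same laws, and hence the same dominance relations. By Theorem 2, the saturated sets are the smallest members of the classes of mutually dominating admissible sets. They therefore coincide as well. $\square$

## Appendix C. Algorithms

**Algorithm C.1 (A saturated set dominating a valid set $Z$).**

1. Let $C$ be the set of nodes reachable from $YM$ by bidirected paths whose nodes, after the first, lie in $an(XYZ)\cap Q$.
2. Put $O=S\cup P\cup C\cup pa(C)$.
3. If some $n\in N(C)$ satisfies $n\perp X\mid O$, put $Z=O\cup\{n\}$ and go to step 1. Otherwise return $O$.

**Algorithm C.2 (Admissibility test for a valid set $Z$).** Run steps 1 and 2 once. Report that $Z$ is admissible if and only if $O\subseteq Z$, $X\perp Z\mid O$ and condition (II) all hold. This takes linear time, and it is correct by Theorem 2 and Lemmas B.5 and B.6(a).
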